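# The Dependence of Orthogonal Series Reproducing Kernel Banach Spaces on the Measure

Claude

*Autonomous unpublished manuscript*

We ask whether the reproducing kernel Banach space built from the Mercer series of a kernel depends on the measure used for the expansion. For uniformly bounded eigenfunctions and $p\ne2$, the space is preserved by all bounded changes of density if and only if the eigenvalues are lacunary. For Matérn kernels in any dimension, the space determines the measure among smooth positive densities. The effect of a change of density on the $K$-functional is estimated, with the exact order in dimension one.

## 1. Introduction

Reproducing kernel Banach spaces (RKBSs) were introduced as hypothesis spaces for learning in [1], and several constructions are now available [2–4].

Let $K(x,y)=\sum_l\lambda_l\varphi_l(x)\varphi_l(y)$ be a Mercer kernel on a compact metric space $X$, where the $\varphi_l$ are orthonormal in $L^2(\mu)$. For $1<p<\infty$ and $p'=p/(p-1)$, Sheng and Ye [2] define the space $\mathcal B_K^{(p)}$ of continuous functions with finite norm

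$$\|f\|_{p,\mu}=\Big(\sum_l\frac{|a_l(f)|^{p'}}{\lambda_l}\Big)^{1/p'},\qquad a_l(f)=\int_Xf\varphi_l\,d\mu. \tag{1}$$

It is their main example for the regression scheme

$$f_z=\arg\min_{f\in\mathcal B}\Big(\frac1m\sum_{i=1}^m(y_i-f(x_i))^2+\frac\lambda q\|f\|_{\mathcal B}^q\Big), \tag{2}$$

whose error they bound by a sample error and a $K$-functional.

The symbol $\mathcal B_K^{(p)}$ records the kernel but not the measure. This is justified for $p=2$, where (1) is the norm of the reproducing kernel Hilbert space. We write $\mathcal B_K^{(p)}(\mu)$ and ask: *for $p\neq2$, when is the space independent of $\mu$, and when can $\mu$ be recovered from it?*

To our knowledge this question has not been studied. It is known that a kernel does not determine an RKBS; see [4] for the Matérn kernel. On the other hand, the Hilbertian power spaces of a kernel are interpolation spaces [5], so bounded changes of density preserve them.

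The closest results concern the spaces $A_p(\mathbb T)$ of functions with Fourier coefficients in $\ell^p$. Beurling and Helson [6] showed that only linear changes of variable preserve $A_1(\mathbb T)$. Lebedev and Olevskiĭ [7] proved the analogue for $1<p<2$ and $C^1$ maps, and the Leibenson–Kahane–Alpár estimate is a quantitative version for $C^2$ maps (see [8]). In the opposite direction, Askey [9] transplanted $\ell^p$ coefficient norms between Jacobi systems. These results use explicit orthogonal systems. We prove theorems of this type for eigenfunctions that are not known explicitly, on arbitrary bounded domains in any dimension.

Section 2 states the results. Section 3 treats general kernels, Section 4 proves rigidity for Matérn kernels, and Section 5 treats step densities. The $K$-functional is estimated in Section 6.

Throughout, $p\ne2$ and $\delta=|1/p-1/2|\in(0,1/2)$. The positive constants $c,C$ may depend on the kernel, the measures and $p$. The notation $\sim$ means equivalence up to such constants.

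## 2. Notions and Results

### 2.1. The Spaces

Let $K$ be real, continuous, positive semidefinite and of infinite rank. Let $(\mathcal H,\langle\cdot,\cdot\rangle,\|\cdot\|)$ be its reproducing kernel Hilbert space. For a finite Borel measure $\mu$ with support $X$, define a compact, positive, injective operator on $\mathcal H$ by

$$\langle T_\mu f,g\rangle=\int_Xf\bar g\,d\mu. \tag{3}$$

Its eigenvalues are $\lambda_1\ge\lambda_2\ge\dots$, and the functions $e_l=\sqrt{\lambda_l}\varphi_l$ form an orthonormal eigenbasis of $\mathcal H$. For $f\in\mathcal H$,

$$\|f\|_{p,\mu}=\big\|\big(\lambda_l^{1/p-1/2}\langle f,e_l\rangle\big)_l\big\|_{\ell^{p'}}\in[0,\infty]. \tag{4}$$

A Borel function $w$ is *admissible* if $A^{-1}\le w\le A$ for some $A\ge1$. We always put $\nu=w\mu$. The objects $\lambda_k,\varphi_k,e_k$ belonging to $\nu$ are denoted by $\tau_k,\psi_k,\tilde e_k$. In a multiple eigenspace, any real orthonormal basis may be used.

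We write $\mathcal B_K^{(p)}(\mu)=\mathcal B_K^{(p)}(\nu)$ if there is a constant $\Gamma$ such that

$$\Gamma^{-1}\|f\|_{p,\mu}\le\|f\|_{p,\nu}\le\Gamma\|f\|_{p,\mu},\qquad f\in\mathcal H. \tag{5}$$

If both classes are Banach spaces with continuous point evaluations, then (5) says exactly that they are the same set. One direction is the closed graph theorem, and the other follows from the density of finite eigenfunction sums. Inequality (5) passes from real to complex $f$ with the same $\Gamma$, by averaging its $p'$th power over $\operatorname{Re}(e^{i\theta}f)$.

**Proposition 1.** *If $\|\cdot\|_{p,\nu}\le\Gamma\|\cdot\|_{p,\mu}$ on $\mathcal H$, then $\|\cdot\|_{p',\mu}\le\Gamma\|\cdot\|_{p',\nu}$ on $\mathcal H$. In particular, (5) holds for $p$ if and only if it holds for $p'$.*

*Proof.* By (4) and the duality of $\ell^p$ and $\ell^{p'}$,

$$\|f\|_{p',\mu}=\sup\{|\langle f,g\rangle|:g\in\mathcal H,\ \|g\|_{p,\mu}\le1\}, \tag{6}$$

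and likewise for $\nu$. ∎

In the proofs we may therefore assume $p>2$. The weight in (4) is then $\lambda_l^{-\delta}$, and the space is contained in $\mathcal H$.

### 2.2. The Matérn Kernels

The *Matérn setting* is the following. The set $\Omega\subset\mathbb R^d$ is bounded, open and connected, $X=\overline\Omega$, $s>d/2$, and

$$K(x,y)=(2\pi)^{-d}\int_{\mathbb R^d}(1+|\xi|^2)^{-s}e^{i\xi\cdot(x-y)}\,d\xi. \tag{7}$$

The measure is $d\mu=u\,dx$, where $u\in C^\infty(\Omega)$ is positive and bounded, and $u=0$ outside $\Omega$. No regularity of $\partial\Omega$ is required. For $d=s=1$ we have $K(x,y)=\frac12e^{-|x-y|}$.

### 2.3. Main Results

We call the eigenvalues *lacunary* if

$$\sup_{t>0}\#\{l:t<\lambda_l\le2t\}<\infty. \tag{8}$$

**Theorem 2.** *Let $K$ and $\mu$ be as in Section 2.1.*

*(a) If (8) holds, then $\mathcal B_K^{(p)}(w\mu)=\mathcal B_K^{(p)}(\mu)$ for every admissible $w$.*

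*(b) If (8) fails and $\inf_l\|\varphi_l\|_{L^1(\mu)}>0$, then the positive $w\in C(X)$ with $\mathcal B_K^{(p)}(w\mu)=\mathcal B_K^{(p)}(\mu)$ form a meagre subset of $C(X)$.*

**Theorem 3.** *In the Matérn setting, let $w$ be admissible and suppose that (5) holds. Then on every geodesic segment in $\Omega$ of the metric $u^{1/s}|dx|^2$, the function $w$ takes at most $16A^4\Gamma^{2/\delta}$ values at its Lebesgue points. Consequently:*

*(a) $w$ is constant on every connected open subset of $\Omega$ on which it is continuous;*

*(b) outside a null set, $w$ takes only countably many values, and finitely many if $d=1$.*

**Theorem 4.** *Let $K(x,y)=\frac12e^{-|x-y|}$ on $[a,b]$, and let $d\mu=u\,dx$ with $u\in C^\infty[a,b]$ positive. Let $w$ be admissible with finitely many discontinuities. Then $\mathcal B_K^{(p)}(w\mu)=\mathcal B_K^{(p)}(\mu)$ if and only if $w$ is a step function.*

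For $p>2$ the spaces are 2-uniformly convex, so one takes $q=2$ in (2). The $K$-functional of [2] for the hypothesis space $\mathcal B_K^{(p)}(\nu)$ is then

$$D_2(f,\lambda)=\inf_{g\in\mathcal B_K^{(p)}(\nu)}\big(\|f-g\|_{L^2(\mu)}^2+\lambda\|g\|_{p,\nu}^2\big). \tag{9}$$

**Theorem 5.** *In the Matérn setting, let $w\in C^\infty(\Omega)$ be admissible and nonconstant. If $p>2$, then for all small $\lambda>0$,*

$$c\,\lambda^{\frac{4s}{4s+2-p'}}\le\sup_{\|f\|_{p,\mu}\le1}D_2(f,\lambda)\le C\lambda^{\frac{4s}{4s+d(2-p')}}. \tag{10}$$

*For every $p\ne2$, each of the two inequalities in (5) fails for every $\Gamma$.*

Some remarks on these theorems follow.

(i) Uniformly bounded systems, which are the ones singled out in [2], satisfy $\inf_l\|\varphi_l\|_{L^1}>0$. For them, (8) is necessary and sufficient for invariance. Some hypothesis is needed in Theorem 2(b): if the $\varphi_l$ have disjoint supports, the $e_l$ are eigenvectors for every $w\mu$, and with this basis the space never changes.

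(ii) The Gaussian kernel $e^{-(x-y)^2/2}$ on an interval $X\subset[-R,R]$ satisfies (8) for every $\mu$. Here $\mathcal H$ consists of the functions $f=e^{-x^2/2}\sum b_nx^n$, with $\|f\|^2=\sum n!\,|b_n|^2$. If $b_0=\dots=b_{k-1}=0$, then $g=f/x^k$ satisfies $\|g\|^2\le\|f\|^2/k!$ and $\|g\|_{L^2(\mu)}\ge R^{-k}\|f\|_{L^2(\mu)}$. The minimax principle gives $\lambda_n\ge k!R^{-2k}\lambda_{n+k}$, and a large $k$ yields (8).

(iii) By Theorem 3, for a Matérn kernel the map $\mu\mapsto\mathcal B_K^{(p)}(\mu)$ is injective on probability measures with smooth densities bounded above and away from zero. Even a density ratio of Cantor staircase type changes the space. Theorem 4 shows that continuity cannot be dropped. Piecewise linear maps play a similar exceptional role for $A_p(\mathbb T)$ (see [8]).

(iv) If the target and the hypothesis space come from the same expansion, the supremum in (10) is at most $\lambda$. Thus any smooth nonconstant change of density, however small, costs a power of $\lambda$ in the approximation error of (2). The power is exact for $d=1$. We do not determine it for $d\ge2$.

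(v) The $p$-norm RKBSs that Xu and Ye [3] build from eigenfunctions have the norm (4) without the weights. Theorems 2–4 hold for them too, by the same proofs with the weights omitted.

## 3. Invariance

For $n\in\mathbb Z$, let $\Pi_n^\mu$ be the spectral projection of $T_\mu$ for $(2^{-n-1},2^{-n}]$. Put

$$N_\mu(f)=\big\|\big(2^{n\delta}\|\Pi_n^\mu f\|\big)_n\big\|_{\ell^{p'}}.$$

The first lemma is a direct form of the interpolation invariance found in [5].

**Lemma 6.** *Let $p>2$ and let $w$ be admissible. Then $N_\nu\sim N_\mu$, and*

$$N_\mu(f)\le\|f\|_{p,\mu}\le2\big\|\big((\operatorname{rank}\Pi_n^\mu)^\delta\,2^{n\delta}\|\Pi_n^\mu f\|\big)_n\big\|_{\ell^{p'}}. \tag{11}$$

*Proof.* Inequality (11) compares the $\ell^2$ and $\ell^{p'}$ norms on each block. If $f=\Pi_n^\mu f$, then

$$2^{-m-1}\|\Pi_m^\nu f\|^2\le\langle T_\nu f,f\rangle\le A2^{-n}\|f\|^2.$$

Exchanging $\mu$ and $\nu$ and taking adjoints, we obtain $\|\Pi_m^\nu\Pi_n^\mu\|\le\sqrt{2A}\,2^{-|m-n|/2}$. Hence, for any $f$,

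$$2^{m\delta}\|\Pi_m^\nu f\|\le C\sum_n2^{-(1/2-\delta)|m-n|}\,2^{n\delta}\|\Pi_n^\mu f\|.$$

Young's inequality gives $N_\nu\le CN_\mu$. The converse is symmetric. ∎

*Proof of Theorem 2.* Let $p>2$.

(a) The minimax principle gives $A^{-1}\lambda_l\le\tau_l\le A\lambda_l$. So the ranks of $\Pi_n^\mu$ and $\Pi_n^\nu$ are bounded, and Lemma 6 gives (5).

(b) Choose $t_n>0$ and index sets $J_n$ of cardinality $n$ with $t_n<\lambda_l\le2t_n$ for $l\in J_n$. For these $l$ put

$$\phi_l=\frac{\sqrt{t_n\lambda_l}}{t_n+\lambda_l}\,\varphi_l,$$

so that $\|\phi_l\|_{L^1}\ge c$. For independent random signs $\epsilon_l$, the Khintchine and Cauchy–Schwarz inequalities give

$$\frac1n\sum_{j\in J_n}\mathbb E\int\Big|\phi_j\,n^{-1/2}\sum_{l\in J_n}\epsilon_l\phi_l\Big|\,d\mu\ge c\int\Big(\frac1n\sum_{j\in J_n}|\phi_j|\Big)^2d\mu\ge c.$$

So there are $j_n\in J_n$, signs $\epsilon_l$, and a real $v_n\in C(X)$ with $\|v_n\|_\infty\le1$ such that

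$$\int v_n\phi_{j_n}\,n^{-1/2}\sum_{l\in J_n}\epsilon_l\phi_l\,d\mu\ge c_0>0, \tag{12}$$

where $c_0$ does not depend on $n$.

Put $y_n=n^{-1/2}\sum_{l\in J_n}\epsilon_le_l$. For complex $w\in C(X)$ with $\operatorname{Re}w>0$, define $T_{w\mu}$ by (3) and set

$$R_n(w)=\big\langle t_n(T_{w\mu}+t_n)^{-1}e_{j_n},\,y_n\big\rangle.$$

Since $\operatorname{Re}\langle T_{w\mu}f,f\rangle\ge0$, the function $R_n$ is holomorphic and $|R_n|\le1$. Its derivative at $w=1$ in the direction $v_n$ is minus the integral in (12).

Suppose that $w>0$ satisfies (5). The operator $t_n(T_\nu+t_n)^{-1}$ is diagonal in the basis $(\tilde e_k)$ and is a contraction for $\|\cdot\|_{p,\nu}$. By (5) and (6),

$$|R_n(w)|\le\Gamma^2\|e_{j_n}\|_{p,\mu}\|y_n\|_{p',\mu}\le2\Gamma^2n^{-\delta}.$$

Thus $w$ lies in one of the sets

$$S_m=\{w>0:\ |R_n(w)|\le mn^{-\delta}\text{ for all }n\},\qquad m=1,2,\dots$$

These sets are closed in the open cone of positive functions. It remains to show that they have empty interior.

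Suppose that $S_m$ contains a ball about $w_0$. The functions

$$\Phi_n(\zeta_1,\zeta_2)=R_n\big(1+\zeta_1(w_0-1)+\zeta_2v_n\big)$$

are holomorphic and bounded by 1 on a fixed connected neighbourhood of $[0,1]\times\{0\}$ in $\mathbb C^2$. They tend to zero on a real neighbourhood of $(1,0)$. By Montel's theorem and the identity theorem, they tend to zero locally uniformly. Hence $\partial_{\zeta_2}\Phi_n(0,0)\to0$, which contradicts (12). ∎

## 4. Rigidity

The proof of Theorem 3 compares two facts. A wave packet can be moved along a geodesic by changing only the phases of its coefficients in the basis $(e_j)$. Its position in the spectrum of $T_\nu$ records the value of $w$ at its centre. The following lemma limits how many such positions can be reached. Its proof uses the classical extraction of a block diagonal by random signs.

**Lemma 7.** *Let $p>2$, and let $U$ be a finite matrix of norm at most $\Gamma_0$ on both $\ell^p$ and $\ell^{p'}$. Let $\Lambda_1,\dots,\Lambda_N$ be diagonal unitary matrices, and let $P_1,\dots,P_N$ be projections onto disjoint sets of coordinates. Then $V=\sum_iP_iU\Lambda_i$ satisfies*

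$$\|V\|_{\ell^2\to\ell^2}\le\Gamma_0N^{(1-\delta)/2}.$$

*Proof.* Disjointness gives $\|Vy\|_p\le\Gamma_0N^{1/p}\|y\|_p$. With random signs,

$$V=\mathbb E\Big[\Big(\sum_i\epsilon_iP_i\Big)U\Big(\sum_i\epsilon_i\Lambda_i\Big)\Big].$$

Each diagonal entry of $\sum\epsilon_i\Lambda_i$ has second moment $N$, and $p'<2$. Therefore $\|Vy\|_{p'}\le\Gamma_0N^{1/2}\|y\|_{p'}$. The Riesz–Thorin theorem completes the proof. ∎

We now work in the Matérn setting. Let $M=(1-\Delta)^{-s/2}$. The map $g\mapsto(Mg)|_X$ is a co-isometry from $L^2(\mathbb R^d)$ onto $\mathcal H$. Through its adjoint we regard $\mathcal H$ as a subspace of $L^2(\mathbb R^d)$. The operator $T_\mu$, extended by zero, then equals $MuM$.

For $0<h\le1$ put $\mathrm D=-i\nabla$ and

$$M_h=(h^2+|h\mathrm D|^2)^{-s/2},\qquad H_\mu=h^{-2s}T_\mu=M_huM_h,\qquad H_\nu=h^{-2s}T_\nu.$$

For $z=(x,\xi)\in\mathcal Z:=\Omega\times(\mathbb R^d\setminus\{0\})$, define the symbol $\sigma(z)=u(x)|\xi|^{-2s}$ and the unitary operator

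$$W_zG(y)=h^{-d/4}G\big(h^{-1/2}(y-x)\big)e^{i\xi\cdot(y-x)/h}.$$

Let $Y$ be multiplication by the variable, and put

$$L_z=\nabla_x\sigma(z)\cdot Y+\nabla_\xi\sigma(z)\cdot\mathrm D.$$

Let $Q_z$ be the quadratic term of the Taylor expansion of $\sigma$ at $z$, evaluated at $(Y,\mathrm D)$ with symmetric ordering. We write $\mathcal S$ for the Schwartz space.

The next two lemmas adapt the coherent state method of Hepp [10] and Hagedorn [11].

**Lemma 8.** *Let $z$ range over a compact subset of $\mathcal Z$, and $G$ over a bounded subset of $\mathcal S$. Then*

$$M_hW_zG=W_z\big(|\xi|^{-s}G+h^{1/2}G'\big), \tag{13}$$

$$H_\mu W_zG=W_z\big(\sigma(z)G+h^{1/2}L_zG+hQ_zG+h^{3/2}G''\big)+O(h^\infty). \tag{14}$$

*Here $G'$ and $G''$ remain bounded in $\mathcal S$, and $O(h^\infty)$ is a term whose $L^2$ norm is $O(h^k)$ for every $k$.*

*Proof.* The operator $W_z^*M_hW_z$ is the Fourier multiplier $(h^2+|\xi+h^{1/2}\eta|^2)^{-s/2}$. Subtract the second order Taylor polynomial of $|\cdot|^{-s}$ at $\xi$, with increment $h^{1/2}\eta$, and divide by $h^{3/2}$.

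Every $\eta$-derivative of the result is bounded by a polynomial in $|\eta|$, uniformly in $h$ and $z$. For $h^{1/2}|\eta|\le|\xi|/2$ this is Taylor's formula. Elsewhere $h^{-1}\le C|\eta|^2$, so powers of $h^{-1}$ are absorbed into the polynomial. Such multipliers are equicontinuous on $\mathcal S$. This gives a second order expansion of $W_z^*M_hW_z$, and in particular (13).

Take $\chi\in C_c^\infty(\Omega)$ equal to 1 near the relevant points $x$. The operator $W_z^*\chi uW_z=(\chi u)(x+h^{1/2}Y)$ has a Taylor expansion with the same kind of remainder. The function $(1-\chi)u$ is bounded and vanishes within a fixed distance of $x$. By (13) and $\|M_h\|\le h^{-s}$, it contributes $O(h^\infty)$. Multiplying the expansions of the three factors of $M_h\chi uM_h$ gives (14). ∎

Let $z(t)$, $0\le t\le T$, be a solution in $\mathcal Z$ of $\dot x=\nabla_\xi\sigma$, $\dot\xi=-\nabla_x\sigma$. Define $\theta$ by $\dot\theta=\xi\cdot\dot x-\sigma$ and $\theta(0)=0$. For fixed $G\in\mathcal S$, differentiation gives

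$$ih\frac d{dt}\big(e^{i\theta/h}W_{z(t)}G\big)=e^{i\theta/h}W_{z(t)}\big(\sigma+h^{1/2}L_{z(t)}\big)G. \tag{15}$$

Put $G_0(y)=\pi^{-d/4}e^{-|y|^2/2}$.

**Lemma 9.** *There are $G_t\in\mathcal S$, independent of $h$, such that*

$$\big\|e^{-itH_\mu/h}W_{z(0)}G_0-e^{i\theta(t)/h}W_{z(t)}G_t\big\|=O(h^{1/2}),\qquad0\le t\le T.$$

*Proof.* Let $G_t$ solve $i\partial_tG_t=Q_{z(t)}G_t$ with initial value $G_0$. For a real quadratic Hamiltonian with smooth time-dependent coefficients, this solution has the form $c(t)e^{iy\cdot B(t)y/2}$, where $c$ and $B$ are smooth and $\operatorname{Im}B(t)$ is positive definite [12, Chapter 3]. So $\{G_t\}$ is bounded in $\mathcal S$.

By (14) and (15), the function $g_t=e^{i\theta/h}W_{z(t)}G_t$ satisfies $\|(ih\partial_t-H_\mu)g_t\|=O(h^{3/2})$. Duhamel's formula gives the claim. ∎

**Lemma 10.** *Let $z=(x,\xi)\in\mathcal Z$, where $x$ is a Lebesgue point of the admissible function $w$. Let $G\in\mathcal S$, and let $I$ be an open interval containing $\tau=w(x)\sigma(z)$. Then*

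$$\|W_zG-1_I(H_\nu)W_zG\|\to0\qquad(h\to0).$$

*Proof.* Put $g=W_zG$, $v=uw$ and $R=v^{1/2}M_h$, so that $H_\nu=R^*R$. The functions $|g|^2$ are dilations, centred at $x$, of a rapidly decreasing function. Hence $\|(k-k(x))g\|\to0$ for every bounded function $k$ that has $x$ as a Lebesgue point.

With $\chi$ as above, put $g'=\chi\,(v(x)/v)^{1/2}g$. Then $g'=g+o(1)$, and (13) gives

$$Rg=\sqrt\tau\,g'+o(1),\qquad R^*g'=v(x)^{1/2}M_h\chi g=\sqrt\tau\,g+o(1).$$

So the self-adjoint operator $\mathcal D=\begin{pmatrix}0&R^*\\R&0\end{pmatrix}$ satisfies $\|(\mathcal D-\sqrt\tau)(g,g')\|\to0$. By the spectral theorem, $1_{\mathbb R\setminus I}(\mathcal D^2)(g,g')\to0$. Since $\mathcal D^2=H_\nu\oplus RR^*$, the first component gives the claim. ∎

From now on we put

$$I=\big((2A)^{-1},2A\big),\qquad\Pi=1_I(H_\mu),\qquad\tilde\Pi=1_I(H_\nu).$$

*Proof of Theorem 3.* Let $p>2$. Let $U$ be the matrix of $\tilde\Pi:\operatorname{ran}\Pi\to\operatorname{ran}\tilde\Pi$ in the two eigenbases. The eigenvalues involved differ by a factor of at most $4A^2$. By (4), (5) and Proposition 1, the norm of $U$ on $\ell^p$ and on $\ell^{p'}$ is at most $\Gamma_0=(4A^2)^\delta\Gamma$, for every $h$.

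We have $\sigma=(u^{-1/s}|\xi|^2)^{-s}$. Hence every geodesic segment of $u^{1/s}|dx|^2$ is the projection of a trajectory $z(t)$ on which $\sigma=1$. Suppose that $x(t_1),\dots,x(t_N)$ are Lebesgue points at which $w$ takes distinct values. Choose disjoint open intervals $I_i\subset I$ containing these values, and put

$$P_i=1_{I_i}(H_\nu),\qquad\Lambda_i=e^{-it_iH_\mu/h}\big|_{\operatorname{ran}\Pi},\qquad y=\Pi W_{z(0)}G_0.$$

Lemma 10 with $w=1$ gives $y=W_{z(0)}G_0+o(1)$. Lemmas 9 and 10 then give $\|P_i\Lambda_iy\|\to1$ for each $i$. These vectors are orthogonal, so $\|Vy\|\to N^{1/2}$ in the notation of Lemma 7. That lemma yields $N^{\delta/2}\le\Gamma_0$, which is the bound $N\le16A^4\Gamma^{2/\delta}$.

(a) A continuous function with finitely many values on a segment is constant on it. So $w$ is constant on small geodesic balls, and (a) follows by connectedness.

(b) If $d=1$, any finite subset of $\Omega$ lies on one segment. For general $d$, consider a flow box of the geodesic flow on the unit tangent bundle. On each flow line, the times that correspond to Lebesgue points split into finitely many level sets of $w$. Almost every such time is a density point of its own level set.

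By Fubini's theorem, for almost every point $x$ and direction $\omega$, the time $0$ is a density point of $\{t:w(\exp_xt\omega)=w(x)\}$. Polar coordinates at $x$ now show that $\{w=w(x)\}$ has positive measure for almost every $x$. Only countably many level sets can have positive measure. ∎

## 5. Step Densities

In this section $K(x,y)=\frac12e^{-|x-y|}$ on $[a,b]$. The densities $u$ and $v=uw$ are piecewise $C^1$ and bounded away from zero. Put $\alpha_j=\lambda_j^{-1/2}$ and $\beta_k=\tau_k^{-1/2}$. Differentiating the eigenvalue equation gives $\psi_k\in C^1[a,b]$ and

$$-\psi_k''+\psi_k=\beta_k^2v\psi_k,\qquad\psi_k'(a)=\psi_k(a),\quad\psi_k'(b)=-\psi_k(b). \tag{16}$$

The same holds for $\varphi_j,\alpha_j,u$. Two standard estimates prepare the proof of Theorem 4.

**Lemma 11.** *We have $|\psi_k|\le C$, $|\psi_k'|\le C\beta_k$ and $\beta_{k+1}-\beta_k\ge c$. The same bounds hold for $\varphi_j$ and $\alpha_j$.*

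*Proof.* Let $-y''+y-\beta^2vy=F$ with $\beta\ge\beta_1$, and put $\mathcal E=y'^2+\beta^2vy^2$. Between the jumps of $v$,

$$\mathcal E'=2yy'+\beta^2v'y^2-2Fy'.$$

At a jump, $\mathcal E$ changes by a bounded factor. Gronwall's inequality gives

$$\sup\mathcal E^{1/2}\le C\big(\inf\mathcal E^{1/2}+\|F\|_{L^1}\big). \tag{17}$$

For $y=\psi_k$, integration by parts in (16) gives $\int\mathcal E\le2\beta_k^2$. The first two bounds follow.

We have $\psi_{k+1}(a)\ne0$, since otherwise its Cauchy data would vanish. Choose $\kappa$ so that $y=\kappa\psi_{k+1}-\psi_k$ has zero Cauchy data at $a$. Apply (17) with $\beta=\beta_{k+1}$ and $F=(\beta_{k+1}^2-\beta_k^2)v\psi_k$. This gives $|y|\le C(\beta_{k+1}-\beta_k)$. Since $\int y\psi_k\,d\nu=-1$, the last bound follows. ∎

**Lemma 12.** *Suppose that the real sequences $(x_j)$ and $(y_k)$ have a bounded number of terms in each unit interval. Then the matrix with entries $(x_j-y_k)^{-1}$ for $|x_j-y_k|\ge2$, and $0$ otherwise, is bounded on $\ell^{p'}$.*

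*Proof.* Compare it with the matrix $(\lfloor x_j\rfloor-\lfloor y_k\rfloor)^{-1}$, whose entry is taken to be $0$ when the denominator vanishes. The difference is $O((1+|x_j-y_k|)^{-2})$, so it has bounded absolute row and column sums. The second matrix splits into finitely many submatrices of the discrete Hilbert transform. This transform is bounded on $\ell^{p'}$ by M. Riesz's theorem [13]. ∎

*Proof of Theorem 4.* Necessity is Theorem 3(a). For sufficiency, let $p>2$ and let $w=c_J^2$, with $c_J>0$, on the intervals $J$ of a finite partition. Put

$$B^J_{kj}=\int_J\varphi_j\psi_k\,d\mu.$$

These numbers are bounded. By (16),

$$(\alpha_j^2-c_J^2\beta_k^2)B^J_{kj}=[\varphi_j\psi_k'-\varphi_j'\psi_k]_{\partial J}.$$

The functions $\hat\varphi_j=\varphi_j'/\alpha_j$ and $\hat\psi_k=\psi_k'/(c_J\beta_k)$ are uniformly bounded. For $\alpha_j\ne c_J\beta_k$, partial fractions give

$$B^J_{kj}=\frac{[\varphi_j\hat\psi_k-\hat\varphi_j\psi_k]_{\partial J}}{2(\alpha_j-c_J\beta_k)}-\frac{[\varphi_j\hat\psi_k+\hat\varphi_j\psi_k]_{\partial J}}{2(\alpha_j+c_J\beta_k)}. \tag{18}$$

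The entries with $|\alpha_j-c_J\beta_k|<2$ occur a bounded number of times in each row and column. For the remaining entries, the first term of (18) is a sum of four matrices as in Lemma 12, multiplied on each side by bounded diagonal matrices. The second term is $O(1/(j+k))$, so Hilbert's inequality applies. Thus each $B^J$ is bounded on $\ell^{p'}$.

By (4), the inequality $\|f\|_{p,\nu}\le C\|f\|_{p,\mu}$ follows if the matrix

$$V_{kj}=(\beta_k/\alpha_j)^{2\delta}\langle e_j,\tilde e_k\rangle$$

is bounded on $\ell^{p'}$. Applying (3) to each of the two measures, we get

$$V_{kj}=\Big(\frac{\alpha_j}{\beta_k}\Big)^{1-2\delta}\sum_JB^J_{kj}=\Big(\frac{\beta_k}{\alpha_j}\Big)^{1+2\delta}\sum_Jc_J^2B^J_{kj}. \tag{19}$$

We claim that

$$V_{kj}=\sum_Jc_J^{1-2\delta}B^J_{kj}+O\big((\alpha_j+\beta_k)^{-1}\big).$$

By (18), $|B^J_{kj}|\le C/|\alpha_j-c_J\beta_k|$. If $(2A)^{-1}\le\alpha_j/\beta_k\le2A$, the claim follows from the first formula in (19) and

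$$\big|(\alpha_j/\beta_k)^{1-2\delta}-c_J^{1-2\delta}\big|\le C|\alpha_j-c_J\beta_k|/\beta_k.$$

Otherwise every $B^J_{kj}$ is $O((\alpha_j+\beta_k)^{-1})$, and one of the two prefactors in (19) is at most 1. This proves the claim.

Hilbert's inequality now shows that $V$ is bounded. The assumptions of this section are symmetric in $\mu$ and $\nu$, so the reverse inequality holds as well. ∎

## 6. Approximation Error

We return to the notation of Section 4 and let $w$ be smooth and nonconstant. Then Lemma 8 and (15) also apply to $\nu$, whose symbol is $\tilde\sigma=w\sigma$.

Choose $z_0=(x_0,\xi_0)$ with $\sigma(z_0)=1$ and $\xi_0\cdot\nabla w(x_0)\ne0$. The derivative of $\tilde\sigma$ along the Hamiltonian flow of $\sigma$ is $\sigma\nabla w\cdot\nabla_\xi\sigma$, which is nonzero at $z_0$. The derivative of $\sigma$ along the flow of $\tilde\sigma$ is its negative.

For each of the two flows, fix a compact flow box about $z_0$ on which this derivative does not vanish. Let $Z$ be a ball about $z_0$ that lies in both boxes and on which $\sigma,\tilde\sigma\in I$.

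Write $d_hz=(2\pi h)^{-d}dz$. Plancherel's theorem gives

$$\int_{\mathbb R^{2d}}|\langle W_zG,e\rangle|^2\,d_hz=\|G\|^2\|e\|^2. \tag{20}$$

Therefore, with $g_z=W_zG_0$, the operator

$$\mathcal A=\int_Z\langle\,\cdot\,,g_z\rangle g_z\,d_hz$$

satisfies $0\le\mathcal A\le1$. The following lemma takes the place of van der Corput's lemma in the Leibenson–Kahane–Alpár argument.

**Lemma 13.** *If $e$ and $\tilde e$ are unit eigenvectors of $H_\mu$ and $H_\nu$ respectively, then $|\langle\mathcal Ae,\tilde e\rangle|\le Ch^{1/2}$.*

*Proof.* Let $E$ and $\tilde E$ be the eigenvalues, and put

$$\kappa=1+h^{-1}(\sigma-E)^2,\qquad\tilde\kappa=1+h^{-1}(\tilde\sigma-\tilde E)^2.$$

For fixed $G\in\mathcal S$, put $c_G(z)=\langle W_zG,e\rangle$ and define $\varepsilon_G$ by

$$(\sigma(z)-E)\,c_G(z)+h^{1/2}\langle W_zL_zG,e\rangle=h\,\varepsilon_G(z). \tag{21}$$

By (14), on the flow box of $\sigma$ we have $\varepsilon_G(z)=\langle W_zF_z,e\rangle+O(h^\infty)$, where $F_z$ remains bounded in $\mathcal S$. The Hermite coefficients of the $F_z$ are dominated by one summable sequence. By (20) and Minkowski's inequality, $\int|\varepsilon_G|^2d_hz\le C_G$ over the box.

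Along the flow, (15) and (21) give

$$\Big|\frac d{dt}\Big(e^{i(\theta+Et)/h}c_G(z(t))\Big)\Big|=|\varepsilon_G(z(t))|.$$

Hence on each flow line of the box,

$$\sup_t|c_G|^2\le C\int\big(|c_G|^2+|\varepsilon_G|^2\big)\,dt.$$

On the same line $\int\tilde\kappa^{-1}dt\le Ch^{1/2}$, because $|d\tilde\sigma/dt|\ge c$. Integrating over the flow lines, we obtain

$$\int_Z|c_G|^2\tilde\kappa^{-1}\,d_hz\le C_Gh^{1/2}. \tag{22}$$

The function $L_zG_0$ is a linear combination of $Y_1G_0,\dots,Y_dG_0$ with bounded coefficients. So (21) gives

$$\kappa|c_{G_0}|^2\le C\Big(|c_{G_0}|^2+\sum_i|c_{Y_iG_0}|^2+h|\varepsilon_{G_0}|^2\Big).$$

Together with (22), this proves the first of the two estimates

$$\int_Z|\langle g_z,e\rangle|^2\frac\kappa{\tilde\kappa}\,d_hz\le Ch^{1/2},\qquad\int_Z|\langle g_z,\tilde e\rangle|^2\frac{\tilde\kappa}\kappa\,d_hz\le Ch^{1/2}.$$

The second follows by exchanging $\mu$ and $\nu$. The Cauchy–Schwarz inequality completes the proof. ∎

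We also need the classical bound

$$\#\{j:\lambda_j\ge t\}+\#\{k:\tau_k\ge t\}\le Ct^{-d/(2s)}. \tag{23}$$

It holds because the densities are bounded and the restriction $H^s(\mathbb R^d)\to L^2(\Omega)$ has approximation numbers $O(n^{-s/d})$. To see the latter, multiply by a cutoff and truncate the Fourier series on a cube containing $\overline\Omega$.

*Proof of Theorem 5.* Let $p>2$ and $t=h^{2s}$. Note that $1+2\delta=2/p'$ and $2\delta=(2-p')/p'$.

*Lower bound.* By Lemma 10 and dominated convergence,

$$\sum_{j:\,\lambda_j/t\in I}\langle\tilde\Pi\mathcal Ae_j,e_j\rangle=\int_Z\langle\Pi\tilde\Pi g_z,g_z\rangle\,d_hz=(|Z|+o(1))(2\pi h)^{-d}.$$

By (23), the sum has at most $Ch^{-d}$ terms. So for every small $h$ there is an index $j$ with $\lambda_j\sim t$ such that $y=\tilde\Pi\mathcal Ae_j$ satisfies $|\langle y,e_j\rangle|\ge c$.

The coefficients of $y$ in the basis $(\tilde e_k)$ have $\ell^2$ norm at most 1. By Lemma 13, their $\ell^\infty$ norm is at most $Ch^{1/2}$. Hence their $\ell^p$ norm is at most $Ch^\delta$, and

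$$\|y\|_{p',\nu}\le Ct^\delta h^\delta.$$

Take $f=\lambda_j^\delta e_j$, so that $\|f\|_{p,\mu}=1$. For any $g\in\mathcal B_K^{(p)}(\nu)$,

$$\begin{aligned}ct^\delta\le|\langle f,y\rangle|&\le\|\tilde\Pi(f-g)\|+\|g\|_{p,\nu}\|y\|_{p',\nu}\\&\le Ct^{-1/2}\|f-g\|_{L^2(\mu)}+Ct^\delta h^\delta\|g\|_{p,\nu}.\end{aligned}$$

It follows that

$$D_2(f,\lambda)\ge c\min\big(h^{4s/p'},\ \lambda h^{-(2-p')/p'}\big).$$

Choosing $h$ with $\lambda=h^{(4s+2-p')/p'}$ gives the lower bound in (10).

*Upper bound.* Let $\|f\|_{p,\mu}\le1$. Lemma 6 gives $N_\nu(f)\le C$. Put $g=\sum_{2^{-n}\ge t}\Pi_n^\nu f$. Then

$$\|f-g\|_{L^2(\mu)}^2\le A\sum_{2^{-n}<t}2^{-n}\|\Pi_n^\nu f\|^2\le Ct^{1+2\delta}.$$

By (11) and (23), $\|g\|_{p,\nu}\le Ch^{-d\delta}$. Thus

$$D_2(f,\lambda)\le C\big(h^{4s/p'}+\lambda h^{-d(2-p')/p'}\big).$$

Choosing $h$ with $\lambda=h^{(4s+d(2-p'))/p'}$ gives the upper bound in (10).

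Finally, the inequality $\|\cdot\|_{p,\nu}\le\Gamma\|\cdot\|_{p,\mu}$ would bound the supremum in (10) by $\Gamma^2\lambda$, contrary to the lower bound. The reverse inequality fails by symmetry. The case $p<2$ follows from Proposition 1. ∎
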